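# When Do Full Explanations Backfire? Exact Thresholds for Regulating eXplainable AI (XAI) in a Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Should a regulator ask firms to explain their AI decisions in full? Mohammadi, Malik, Derdenger and Srinivasan conclude that sometimes it should not, whether XAI is mandatory or optional and whether firms use the same or different XAI methods. We solve their duopoly model (uniform tastes, quadratic quality costs, covered market) in pure subgame-perfect equilibrium and replace this existence statement by necessary and sufficient conditions. An equilibrium exists under every policy. When each policy is judged by its best equilibrium, full explanations maximize total welfare, adoption, the average XAI level and XAI fairness in three of the four regimes, for all parameter values. The earlier conclusion therefore fails in those regimes. In the fourth, optional XAI with a common method, we find exactly when each objective calls for partial explanations. For total welfare the answer is a union of two disjoint intervals. On an explicit subinterval, one partial standard beats the full standard on all four objectives and on consumer surplus, whichever equilibria are played. For consumer surplus we give an exact answer in three regimes and a sufficient condition for harm in the remaining one.

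## 1. Introduction

Lenders, insurers and platforms increasingly leave decisions to models that customers cannot inspect. eXplainable AI (XAI) supplies reasons for these decisions, and regulators must decide how much explanation to ask for. Asking for all of it looks harmless when explanations cost nothing to produce. But explanations also change how firms compete.

Mohammadi et al. (2022), henceforth MMDS, study this effect in a duopoly that competes on quality and price. An XAI standard is either mandatory or optional, and the firms use either the same or different XAI methods. Their concluding theorem (Theorem 3) says that each of these four regimes has situations in which full explanations are not the best policy. It covers four objectives: total welfare, the number of firms offering XAI, the average XAI level, and XAI fairness. The supporting analysis is partly numerical, and it often rejects a policy because no equilibrium is found under it.

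We keep their model and determine exactly when full explanations fail. The answer depends only on $\tau=\beta t$, the product of the quality cost and the misfit cost. Throughout, equilibrium means pure subgame-perfect equilibrium.

First, **an equilibrium exists under every policy**. The proof needs a third market structure besides the two that MMDS consider, and this structure does occur in equilibrium.

Second, when policies are judged by their best equilibria, **full explanations are always optimal for the four objectives in three of the four regimes**. These are the two mandatory regimes and optional XAI with different methods. This part corrects the MMDS theorem.

Third, under optional XAI with a common method, **we obtain the exact failure set for each objective**. Full explanations fail to maximize welfare precisely when $\tau$ lies in one of two intervals, approximately $(0.662,0.753)$ and $(0.768,0.821)$. We also determine when the failure is independent of equilibrium selection. For $\tau$ between about $0.662$ and $0.701$, **every equilibrium under one partial standard beats every equilibrium under the full standard, on all objectives at once**.

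Finally, **consumers can be harmed in exactly three regimes**, again comparing best equilibria. Under optional XAI with a common method and $\tau>1024\sqrt2/2187\approx0.662$, their loss exceeds $t/24$ in every equilibrium. Theorem 1 in Section 6 collects the results.

## 2. Background

### 2.1. The Case Against Full Explanations

MMDS compute candidate solutions separately for an explanation-dominated and a quality-dominated market. They report no equilibrium when the firms rank the candidates differently or when side conditions fail, and they report exit when the available candidate loses money. We instead test a candidate against all unilateral deviations.

The difference is easiest to see under a full mandate. The misfit cost $t$ then drops out of every payoff. So the equilibrium that MMDS find for $\beta t<4/9$ is an equilibrium for all $t$, and both firms earn positive profits in it.

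Our comparisons refer to the arXiv version of MMDS. The abstract of the journal version (Mohammadi et al., 2025) takes consumer surplus as the objective and again reports scenarios in which full explanations are harmful. We therefore include that objective. We have not examined the journal version's full text.

### 2.2. Literature

The two dominance regimes come from Neven and Thisse (1990) and Vandenbosch and Weinberg (1995), and Wattal et al. (2009) apply them to personalization. Lauga and Ofek (2011) study a related two-dimensional vertical model. Our price stage follows the log-concavity approach of Caplin and Nalebuff (1991), and we claim no novelty for it. The new work lies in the quality, adoption and policy stages.

The forces involved are also known. Firms differentiate to relax price competition (Shaked and Sutton, 1982), including through their own transport rates (Dos Santos Ferreira and Thisse, 1996). A voluntary label may be adopted by only one duopolist (Bottega et al., 2009), and Fischer and Lyon (2014) study how stringent such labels will be.

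## 3. Theoretical Model

Customer types $(x,\theta)$ are uniform on $[0,1]^2$, and each customer buys one unit. Utility from firm $i$ and the profit of firm $i$ are

$$u_i=V+\theta q_i-p_i-t(1-\xi_i)|x-e_i|,\qquad \pi_i=p_id_i-\beta q_i^2 .$$

Here $q_i\ge0$ is quality, $p_i\ge0$ is price, $d_i$ is demand and $\xi_i$ is the XAI level. The methods are either the same ('min': $e_1=e_2=1/2$) or different ('max': $e_1=0$, $e_2=1$). We drop the constant $V$ and multiply qualities, prices and payoffs by $\beta$. This replaces $(\beta,t)$ by $(1,\tau)$, where $\tau=\beta t>0$.

The policy-maker announces $\xi\in[0,1]$. Under mandatory XAI, $\xi_1=\xi_2=\xi$. Under optional XAI, the firms simultaneously choose $\xi_i\in\{0,\xi\}$. They then choose qualities simultaneously, and finally prices. Either firm may take the quality lead.

### 3.1. Market Structures

For $a,b\ge0$, let $\Gamma(a,b)$ be the quality-then-price game with

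$$u_1=\theta q_1-p_1-ax,\qquad u_2=\theta q_2-p_2-b(1-x).$$

Write $H=a+b$, $\delta=b-a$, $\Delta=q_1-q_2$ and $M=\delta+\Delta$.

Under 'max', the XAI choices lead to $\Gamma(\tau(1-\xi_1),\tau(1-\xi_2))$. Under 'min', put $h=\tau\xi/2$. Equal XAI levels lead to $\Gamma(0,0)$. A single adopter is firm 1 in $\Gamma(0,h)$, because $2|x-1/2|$ is uniform on $[0,1]$. Under 'min', customers also bear a misfit cost that does not depend on their purchase. Its mean is $\tau/4-h/2$ if some firm adopts, and $\tau/4$ otherwise.

**Lemma 1. Three Market Structures**

*Let $\Delta\ge0$ and $H+\Delta>0$. The price equilibrium is unique.*

- *In market E ($\Delta\le a+b/2$) and market Q ($\Delta\ge a+2b$), with $L=\max\{H,\Delta\}$,*
$$d_1=\frac12+\frac{M}{6L},\qquad p_i=Ld_i .$$
- *In market C ($a+b/2<\Delta<a+2b$), let $y>0$ solve $y(2y-a)=H\Delta$ and put $\rho=a/y$. Then*
$$p_1=\frac{3y}{2}-a,\qquad p_2=\frac y2,\qquad d_2=\frac1{4-2\rho}.$$
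*Moreover $0\le\rho<1$, and both $H$ and $\Delta$ lie strictly between $y$ and $(2-\rho)y$.*

For $\Delta<0$, exchange the firms. If $H=\Delta=0$, both prices are zero. Markets E and Q are the explanation- and quality-dominated markets of MMDS. In market C, which their Lemma 1 excludes, the low-quality firm serves a corner of the square. Proofs are in the Appendix.

### 3.2. The Policy-Maker's Problem

We consider consumer surplus $CS$ and the four *MMDS objectives*:

- total welfare $W=CS+\pi_1+\pi_2$;
- the number of firms with $\xi_i>0$;
- the average XAI level $\xi_{\rm avg}=d_1\xi_1+d_2\xi_2$;
- XAI fairness.

In MMDS, vertical fairness means $\xi_1=\xi_2$ and horizontal fairness means $\xi_1=\xi_2=1$. We rank outcomes with both properties first, those with only vertical fairness second, and all others last.

Full explanations are **suboptimal** for an objective if *some* equilibrium under some $\xi<1$ is strictly better than every equilibrium under $\xi=1$. Otherwise they are **optimal**. They are **dominated** if, for some $\xi<1$, *every* equilibrium is strictly better than every equilibrium under $\xi=1$.

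### 3.3. The Firms' Problems

Define

$$\phi(\rho)=\frac{(3-2\rho)(3-\rho)}{4(2-\rho)(4-\rho)},\qquad \omega(q)=\frac q2-\frac{43}{27}q^2 .$$

**Lemma 2. Equilibrium Qualities**

*Every equilibrium of $\Gamma(a,b)$ lies in the interior of one market, which we call its type. In types C and Q, label the leader as firm 1.*

- *Type E: $q_i=d_i/6$, $(18H-1)\Delta=\delta$, $d_1=\frac12+3\Delta$ and $\pi_i=d_i^2(H-\frac1{36})$.*
- *Type C: qualities are $(q,0)$, with $q^2=\phi(\rho)y$, $q^3=H\phi(\rho)^2/(2-\rho)$ and $\frac9{64}\le q\le\frac9{32}$.*
- *Type Q: qualities are $(q,0)$, with $q=\frac29-\frac{\delta^2}{72q^2}$, $q\ge H$ and $\frac5{24}\le q\le\frac29$.*

In particular, $\Gamma(0,0)$ has qualities $(2/9,0)$ up to relabeling. Its profits are $4/81$ and $2/81$, with $CS=-2/81$ and $W=4/81$. The next lemma shows that every other $\Gamma(a,b)$ yields less welfare.

**Lemma 3. Surplus Bounds**

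*Let $H>0$. Every equilibrium of $\Gamma(a,b)$ has $W<4/81$. In types C and Q, $CS<-2/81$. In type C, $W\le\omega(q)$, with equality if $a=0$. In type E,*

$$CS=\frac1{24}-\frac{5H}8+\frac{M^2+3\Delta^2}{72H},\qquad W=\frac1{36}-\frac H8-\frac{\Delta^2}2+\frac{5M^2+3\Delta^2}{72H}.\tag{3.1}$$

### 3.4. The Games

A firm's profit can have several local maxima in its own quality, so first-order conditions do not establish existence. A global argument does.

**Proposition 1.**

*Every game $\Gamma(a,b)$ has an equilibrium. So does the whole game, in each of the four regimes, for all $\tau>0$ and $\xi\in[0,1]$.*

## 4. Regulated XAI

### 4.1. Optional XAI

The thresholds come from the game $\Gamma(0,h)$, in which only one firm explains. Put

$$q_h=\Big(\frac{81h}{2048}\Big)^{1/3},\qquad \Delta_h=\frac h{18h-1},$$

$$w_C(h)=\frac h2+\omega(q_h),\qquad w_E(h)=\frac1{36}+\frac{4h}9+\frac{\Delta_h}{36}+\frac{3\Delta_h^2}2,\qquad g(h)=\frac{2h}3+\frac{\Delta_h}6 .$$

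Table 1. Thresholds. Each equation has a unique root in $[0.3,0.5]$.

| Threshold | Defining equation | Value |
|---|---|---|
| $h^*$ | $h=512\sqrt2/2187$ | 0.3311 |
| $\bar h$ | $3^{11}(36h-1)^3=2^{34}h^4$ | 0.3841 |
| $h_0$ | $(\frac12-3\Delta_h)^2(h-\frac1{36})=\frac2{81}$ | 0.3083 |
| $h_1$ | $w_C(h)=\frac4{81}+\frac{h^*}2$ | 0.3766 |
| $h_2$ | $w_E(h)=w_C(\bar h)$ | 0.4105 |
| $h_3$ | $g(h)=h^*$ | 0.4809 |
| $h_4$ | $w_C(h)=\frac4{81}+\frac{h_0}2$ | 0.3506 |
| $h_5$ | $g(h)=h_0$ | 0.4465 |

**Lemma 4. One Firm Explains**

*Consider $\Gamma(0,h)$ with $h>0$.*

*(a) If $h\le h^*$, some equilibrium has $\pi_2\le2/81$.*

*(b) Let $h\ge0.3$. There is no equilibrium of type Q and at most one of each other type. Type C exists if and only if $h\le\bar h$. Type E exists if $h\ge h_0$. Both have $\pi_1>4/81$, and*

| Type | $W+h/2$ | $hd_1$ | Sign of $\pi_2-2/81$ |
|---|---|---|---|
| C | $w_C(h)$ | $3h/4$ | that of $h-h^*$ |
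| E | $w_E(h)$ | $g(h)$ | that of $h-h_0$ |

*(c) Every equilibrium has $CS<-2/81$. If $h\ge0.3$, it also has $CS+h/2<1/16-h/12$.*

#### 4.1.1. Firms Using the Same XAI Method ('min')

**Proposition 2.**

*Under optional XAI and 'min', full explanations are suboptimal*

- *for total welfare if and only if $\tau\in(2h^*,2h_1)\cup(2\bar h,2h_2)$;*
- *for the average XAI level if and only if $2h^*<\tau<2h_3$;*
- *for the number of adopters, for fairness and for consumer surplus if and only if $\tau>2h^*$.*

*The welfare-maximizing standard is $2h^*/\tau$ on the first welfare interval and $2\bar h/\tau$ on the second.*

The two intervals have different causes. Once $h$ passes $h^*$, the low-quality firm stops explaining in order to soften price competition. Once $h$ passes $\bar h$, the remaining adopter is so well differentiated by its explanations that it cuts quality sharply. Welfare jumps down at both points.

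#### 4.1.2. Firms Using Different XAI Methods ('max')

**Proposition 3.**

*Under optional XAI and 'max', full explanations are optimal for all four MMDS objectives and every $\tau$. If $\tau\le h^*$, both firms adopt the full standard in some equilibrium. If $\tau>h^*$, no positive standard is adopted by both firms.*

Here a weaker standard cannot buy wider adoption. Optimality need not be strict: when no firm adopts any standard, all standards tie.

### 4.2. Mandatory XAI

**Proposition 4.**

*Under mandatory XAI, with either 'min' or 'max', full explanations are optimal for all four MMDS objectives and every $\tau$. Every equilibrium under $\xi<1$ has strictly lower welfare than every equilibrium under $\xi=1$.*

Indeed, $\xi=1$ gives $W=4/81$ and the largest possible value of the other three objectives. For $\xi<1$, welfare is $4/81-\tau(1-\xi)/4$ under 'min'. Under 'max' it is below $4/81$ by Lemma 3.

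## 5. Regulatory Insights

### 5.1. Consumer Surplus as the Objective

Define

$$\psi(\rho)=\frac{\rho^2(18\rho^3-49\rho^2+31\rho-4)}{3(2-\rho)^3},\qquad \sigma=\max_{1/2\le\rho\le2/3}\psi(\rho)\approx0.04046 .$$

**Proposition 5.**

*For consumer surplus, full explanations are*

*(a) always optimal under mandatory XAI and 'min';*

*(b) suboptimal under mandatory XAI and 'max' if and only if $\tau\ge\sigma$, in which case the best mandate is $\xi=1-\sigma/\tau$;*

*(c) suboptimal under optional XAI and 'max' whenever $\sigma\le\tau<43/810$.*

A full mandate leaves quality as the only way to differentiate. The firms then move far apart and charge high prices. A little remaining misfit supports an equilibrium with equal qualities and lower prices, and $\sigma$ is the least misfit that does so.

### 5.2. When the Policy-Maker Cannot Select the Equilibrium

The comparisons above credit each policy with its best equilibrium. Under 'min', the case against an optional full standard holds without this assumption on the following ranges.

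**Proposition 6.**

*Under optional XAI and 'min', full explanations are dominated*

- *for total welfare if and only if $2h^*<\tau<2h_4$;*
- *for the average XAI level if and only if $2h^*<\tau<2h_5$;*
- *for the number of adopters, for fairness and for consumer surplus if and only if $\tau>2h^*$.*

*If $2h^*<\tau<2h_4$, a single standard dominates them on all five objectives. For every $\tau>2h^*$, moving from $\xi=3/(5\tau)$ to $\xi=1$ costs consumers more than $t/24$ in the original units, whichever equilibria are played.*

## 6. Conclusion

Propositions 1–6 give the sharp form of the MMDS theorem.

**Theorem 1.**

*In the model of Section 3, every policy has a pure subgame-perfect equilibrium. When policies are judged by their best such equilibria, full explanations are suboptimal for the following values of $\tau=\beta t$. Every entry is necessary and sufficient, except the one marked †, which is only shown to be sufficient.*

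| Objective | Mandatory, 'min' | Mandatory, 'max' | Optional, 'max' | Optional, 'min' |
|---|---|---|---|---|
| Total welfare | never | never | never | $(2h^*,2h_1)\cup(2\bar h,2h_2)$ |
| Average XAI level | never | never | never | $(2h^*,2h_3)$ |
| Number of adopters | never | never | never | $(2h^*,\infty)$ |
| Fairness | never | never | never | $(2h^*,\infty)$ |
| Consumer surplus | never | $[\sigma,\infty)$ | $[\sigma,43/810)$ † | $(2h^*,\infty)$ |

*Under optional XAI and 'min' with $2h^*<\tau<2h_4$, one partial standard is strictly better on all five objectives, whichever equilibria are played.*

In this model, a welfare-maximizing regulator who can compel adoption should ask for full explanations. If adoption is voluntary and the firms share a method, the standard may need to be lower, either to keep both firms explaining or to preserve investment in quality.

## 7. Suggestions for Future Work

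We have not determined the exact set in the entry marked †. The results also rely on pure strategies, uniform tastes and quadratic costs. It would be useful to know whether the welfare bound of Lemma 3 extends to other taste distributions and to mixed quality choices.

# Appendix: Proofs

## A1. Proof of Lemma 1

A customer buys from firm 1 when $Z=\theta\Delta+b-Hx$ exceeds $z=p_1-p_2$. Put $\ell=\min\{H,\Delta\}$. The density $f$ of $Z$ is a trapezoid on $[-a,b+\Delta]$, equal to $1/L$ within distance $(L-\ell)/2$ of $M/2$. Let $F$ be its distribution function.

At equal prices, some firm is strictly preferred by a positive mass of customers. That firm earns positive revenue in any equilibrium, so its price is positive. Since $0$ lies in the support of $Z$, its rival can earn positive revenue at half that price. Hence every equilibrium is interior and satisfies

$$p_1=\frac{1-F(z)}{f(z)},\qquad p_2=\frac{F(z)}{f(z)} .$$

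A log-concave density has log-concave $F$ and $1-F$ (Bagnoli and Bergstrom, 2005). So these conditions are sufficient. Also $(1-2F)/f$ is nonincreasing, so the equation $z=(1-2F(z))/f(z)$ has at most one solution.

On the flat part of $f$ the solution is $z=M/3$. It lies there exactly when $|M|\le3(L-\ell)$, which describes markets E and Q.

In market C, evaluating $y(2y-a)-H\Delta$ at $y=a$, $H$ and $\Delta$ shows that $a<y<\ell$. Thus $z=y-a$ lies on the rising part of $f$, where $F(z)=y^2/(2H\Delta)$ and $f(z)=y/(H\Delta)$. These values give the stated prices, whose difference is $z$. The bounds on $H$ and $\Delta$ follow from $H\Delta=(2-\rho)y^2$. ∎

## A2. Marginal Revenues and Proof of Lemma 2

Revenues $R_i=p_id_i$ are continuous in $\Delta$. Primes denote derivatives in $\Delta$, with firm 1 leading.

**Market E.** Firm $i$'s marginal revenue from its own quality is $d_i/3$. At $\Delta=a+b/2$ we have $d_1=\frac12+\frac b{4H}$. So all shares in E lie in $[\frac14,\frac34]$, and marginal revenue is positive and at most $1/4$.

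**Market Q.** Since $|\delta|\le H\le\Delta$,

$$R_1'=\frac49-\frac{\delta^2}{36\Delta^2}\in\Big[\frac5{12},\frac49\Big],\qquad R_2'=\frac19-\frac{\delta^2}{36\Delta^2}>0 .$$

**Market C.** Here

$$R_1=\frac{(3y-2a)^2}{4(2y-a)},\qquad R_2=\frac{y^2}{4(2y-a)},\qquad y'=\frac H{4y-a}.$$

So $R_2'>0$ and $R_1'=2\phi(\rho)y/\Delta$. The function $\phi$ decreases on $[0,1]$, and

$$\tfrac9{64}(2-\rho)\le\phi(\rho)\le\tfrac9{32}.\tag{A.1}$$

The left inequality reduces to $\rho(36-40\rho+9\rho^2)\ge0$. Since $1/(2-\rho)<y/\Delta<1$, we obtain

$$\tfrac9{32}\le R_1'\le\tfrac9{16}\quad\text{in markets C and Q}.\tag{A.2}$$

The leader's marginal revenue therefore jumps up on leaving E. It also jumps up from C to Q. Its left limit there is $2\phi/(2-\rho)$, which is at most $3/8$ because $3-2\rho\le(2-\rho)^2$. So a leader's best reply never lies on a market boundary. If $H=0$, equal qualities are not an equilibrium either: a firm gains by dropping a positive quality to zero, or by raising a zero quality slightly.

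In E, both first-order conditions $d_i/3=2q_i$ hold. In C and Q, the follower's profit strictly decreases in its own quality, so it chooses $0$. The leader satisfies $R_1'=2q$. Together with Lemma 1, these conditions give the stated formulas. ∎

In type C, the relations $q^2=\phi y$ and $y<q<(2-\rho)y$ also give

$$\frac{32}9q^2\le y<\phi(\rho),\qquad y>\frac9{64(2-\rho)} .\tag{A.3}$$

## A3. Proof of Proposition 1

In $\Gamma(0,0)$ the best reply to $0$ is $2/9$. The follower loses by narrowing the gap, and taking a lead $D$ yields $4D/9-(2/9+D)^2<0$. So $(2/9,0)$ is an equilibrium.

Now let $H>0$, and label the firms so that $a\le b$. Then $a+b/2\le3H/4\le b+a/2$. Firm 2's share is at most $5/8$ throughout E, and at most $3/8$ at $\Delta=a+b/2$.

If $H>1/36$, the market-E profit formulas are concave quadratics in own quality. Against a rival quality $r$, their unconstrained maximizers and maxima are

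$$\frac{3H\pm\delta-r}{36H-1}\qquad\text{and}\qquad\frac{(3H\pm\delta-r)^2}{36H-1},\tag{A.4}$$

with the plus sign for firm 1. Put $\hat q=(3H+\delta)/(36H-1)$.

Let $q$ be a best reply of firm 1 to $q_2=0$. It exists because marginal revenue is bounded. By A2 it is positive and satisfies the first-order condition of its market.

### Case 1: $q$ lies in C or Q

We show that $(q,0)$ is an equilibrium. Firm 2's profit falls in its own quality until it reaches E.

Suppose firm 2 passes through E and takes a lead $D\ge b+a/2$. At $D=b+a/2$ its revenue is at most $25H/64\le9D/16$. By (A.2), the bound $9D/16$ continues to hold for larger $D$. Its cost is $(q+D)^2\ge4qD\ge9D/16$, so it earns at most zero. Only deviations into E remain.

If $q$ lies in Q, then $q\ge a+2b\ge2(a+b/2)$. Firm 2 thus reaches E only with quality $r\ge q/2\ge5/48$. Its marginal profit there is $d_2/3-2r\le0$.

Suppose $q$ lies in C. Then $H>y>9/128>1/36$ by (A.3). If $a+b/2\le5/64$, firm 2 enters E with quality $r\ge1/16$ and marginal profit at most $1/8-2r\le0$. By concavity it cannot gain.

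If instead $a+b/2>5/64$, then $196a+68b>9$, which says that $\hat q<9/64$. Firm 1's market-E revenue formula then has slope below $9/32$ on $[0,\hat q]$. By (A.2) it does not exceed true revenue there. Since $q$ is a best reply,

$$\pi_1\ge\frac{(3H+\delta)^2}{36H-1}.$$

Put $k=21/8-2\rho$. We claim that

$$\pi_1\le k^2\pi_2\qquad\text{and}\qquad 0<k(3H-\delta-q)\le3H+\delta .\tag{A.5}$$

These inequalities give $\pi_2\ge(3H-\delta-q)^2/(36H-1)$. By (A.4), that excludes every deviation into E.

For the first inequality in (A.5), put $\kappa=3-2\rho$. Using $q^2=\phi y$ and $\kappa\rho\le9/8$,

$$\frac{\pi_1}{\pi_2}=\kappa^2-\frac{3\kappa}4+\frac{\kappa\rho}{4(4-\rho)}\le\kappa^2-\frac{3\kappa}4+\frac3{32}<\Big(\kappa-\frac38\Big)^2=k^2 .$$

For the second, put $\eta=H/y$ and $v=q/y$. Both lie in $(1,2-\rho)$, and $\eta v=2-\rho$. Hence $3H-\delta-q=y(2\eta+2\rho-v)>0$, and

$$\frac{3H+\delta-k(3H-\delta-q)}y=\frac18+(v-1)\Big[k-\Big(4\rho-\frac54\Big)\eta\Big].$$

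If $\rho\le1/2$, the bracket is at least $13/8-3/2>0$. If $\rho>1/2$, then $\eta<3/2$, so the bracket is at least $9/2-8\rho$. Also $a\le b$ gives $\eta\ge2\rho$, so $0<v-1\le2-3\rho$. Since $(2-3\rho)(8\rho-9/2)\le25/384<1/8$, the expression is positive. This proves (A.5).

### Case 2: $q$ lies in E

The first-order condition gives $q=\hat q$ and

$$H>\tfrac1{36},\qquad \hat q<a+\tfrac b2 .\tag{A.6}$$

Since $a+b/2\le3H/4$, this implies $H>5/36$. Put $\Delta=\delta/(18H-1)$, which lies in $[0,5/54)$, and put $q_{1,2}=\frac1{12}\pm\frac\Delta2$. These positive qualities solve both market-E first-order conditions. By (A.4), $q_1<\hat q$, so the profile lies in E.

Deviations within E are unprofitable by concavity. All downward deviations stay in E, because $q_1<a+b/2$ and $q_2\le1/12<b+a/2$.

Suppose firm $i$ reaches the upper end of E at quality $r$, and its marginal revenue beyond that point is at most $c$. Its net gain from leaving E is then at most

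$$\big(\max\{c/2-r,\,0\}\big)^2-\Big(1-\frac1{36H}\Big)(r-q_i)^2 .\tag{A.7}$$

For firm 2 we have $r=q_1+b+a/2>3/16$ and $r-q_2>5/48$. When firm 2 leads in C, its value of $\rho$ is $b/y>1/2$. Its marginal revenue is then below $2\phi(1/2)=10/21$, so we may take $c=1/2$. Thus (A.7) is below $\frac1{256}-\frac45(\frac5{48})^2<0$.

So far only (A.6) has been used. It remains to consider a lead $D>a+b/2$ for firm 1. Because $\hat q$ is a best reply to $0$,

$$R_1(D)-R_1(\hat q)\le D^2-\hat q^2\le(D+q_2)^2-(\hat q+q_2)^2 .$$

The lead $D$ is therefore no better than the lead $\hat q$, which lies in E. So $(q_1,q_2)$ is an equilibrium.

### The adoption stage

Use the same one-adopter equilibrium whichever firm adopts. Label equilibria of the two symmetric subgames so that firm 2 earns weakly less when both adopt, and firm 1 earns weakly less when neither does.

If joint adoption is not an equilibrium, firm 2 prefers to abstain against an adopter. If joint abstention is not an equilibrium, firm 1 prefers to adopt against an abstainer. If both fail, adoption by firm 1 alone is an equilibrium. ∎

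## A4. Proof of Lemma 3

In markets E and Q, with $\ell=\min\{H,|\Delta|\}$, we have $\mathbb E|Z-z|=L/4+(M^2/36+\ell^2/12)/L$. Also $\max\{u_1,u_2\}=(u_1+u_2+|Z-z|)/2$. Hence

$$CS=\frac{q_1+q_2-H}4-\frac{3L}8+\frac{M^2+3\ell^2}{72L},\qquad R_1+R_2=\frac L2+\frac{M^2}{18L}.$$

**Type E.** Substituting $q_1+q_2=1/6$ gives (3.1). Here $|\Delta|\le\min\{H,1/12\}$ and $|M|\le H+|\Delta|$, so $5M^2+3\Delta^2\le5H^2+18H|\Delta|$. Therefore $W\le1/36+|\Delta|/4\le7/144<4/81$.

**Type Q.** Using $|\delta|\le H\le q$,

$$W=\frac{4q}9-q^2-\frac H4+\frac{5\delta}{36}+\frac{5\delta^2+3H^2}{72q}\le\frac4{81}.$$

Equality would need $\delta=H=q$, which contradicts $q\ge a+2b$. Lemma 2 also gives $q\ge2/9-H/15$, so

$$CS=-\frac q9-\frac H4+\frac\delta{36}+\frac{\delta^2+3H^2}{72q}\le-\frac q9-\frac H6<-\frac2{81}.$$

**Type C.** Here $CS=\mathbb Eu_1+\mathbb E\max\{z-Z,0\}=(q+a-3y)/2+d_2y/3$, with $\frac14\le d_2<\frac12$. Adding profits and using (A.3),

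$$W=\frac q2-q^2-a\Big(\frac12-d_2\Big)-\frac{2d_2y}3\le\frac q2-q^2-\frac y6\le\omega(q)\le\frac{27}{688}<\frac4{81}.$$

The first two inequalities are equalities when $a=0$. Finally, $q<2y-a$ and $y>9d_2/32$ give

$$CS<-\frac{9d_2}{32}\Big(\frac12-\frac{d_2}3\Big)\le-\frac{15}{512}<-\frac2{81}.\qquad∎$$

## A5. Proof of Lemma 4

Firm 2 cannot lead in market C, because the corresponding range of leads is empty. So type C has $\rho=0$, and Lemma 2 gives

$$q=q_h,\quad y=\tfrac{32}9q_h^2,\quad d_1=\tfrac34,\quad \pi_1=3q_h^2,\quad \pi_2=\tfrac49q_h^2 .$$

Here $\pi_2$ increases in $h$ and equals $2/81$ at $h^*$.

Type E requires $\Delta=\Delta_h\in(-h,h/2)$, which forces $h>1/6$. Its profit $\pi_2=(\frac12-3\Delta_h)^2(h-\frac1{36})$ increases in $h$. At $h=0.308$ this profit is $0.02466\ldots<2/81$, so $h_0>0.308$.

Type Q requires $h\le2/9$. The table in (b) and the bound on $\pi_1$ now follow from Lemmas 2 and 3.

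**Existence of type C, and part (a).** Consider firm 1's best reply to $0$. If $h\le1/4$, then (A.6) fails, so the best reply lies outside E.

If $h>1/4$, there are at most two critical points. One is $\hat q$ in E, with profit $16h^2/(36h-1)$. The other is $q_h$, with profit $3q_h^2$, and it lies in C exactly when $h<9/16$. The ratio of the second expression to the first is a constant times $(36h-1)h^{-4/3}$. This ratio strictly decreases for $h>1/9$ and equals one at $\bar h$.

So type C is impossible for $h>\bar h$. For $h\le\bar h$, Case 1 of A3 gives an equilibrium of type C or Q led by firm 1. In type Q, $\pi_2=(2q-h)^2/(36q)\le q/9\le2/81$. This proves (a) and the existence claim for type C.

**Existence of type E.** Let $h\ge0.308$. Then (A.6) holds, so by Case 2 of A3 we need only check firm 1's upward exit from E. We have $\Delta_h<0.0678$, so $r=q_2+h/2>0.2034$ and $r-q_1>0.0862$. With $c=9/16$, the bound (A.7) is below $0.0779^2-0.9\cdot0.0862^2<0$.

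**Part (c).** In type E, $0<\Delta<h/2$, so (3.1) gives $CS<1/24-7h/12$. Since $h>1/6$, both claims follow. For the other types, the first claim is part of Lemma 3.

In type C, $hq=2y^2$ and $(h-y)(q-y)>0$ give $h+q<3y$. Thus $CS+h/2=(h+q)/2-17y/12<y/12$. This is below $1/16-h/12$, because $y+h<9/32+\bar h<3/4$. ∎

## A6. Proofs of Propositions 2 and 6

The policy-maker chooses $h\in[0,T]$, where $T=\tau/2$ corresponds to full explanations. For fixed $\tau$ we may rank outcomes by $W+\tau/4$, $CS+\tau/4$ and $T\xi_{\rm avg}$. With two adopters these equal

$$\tfrac4{81}+\tfrac h2,\qquad-\tfrac2{81}+\tfrac h2,\qquad h .\tag{A.8}$$

With one adopter they equal the quantities $W+h/2$, $CS+h/2$ and $hd_1$ of Lemma 4.

Whenever the firms make the same adoption choice, one earns $4/81$ and the other $2/81$. Either assignment of these roles is a continuation equilibrium. Lemma 4 therefore gives four facts.

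1. If $0<h\le h^*$, joint adoption is an equilibrium outcome, supported by the continuation in Lemma 4(a). By Lemmas 3 and 4(c), it is the best outcome at this $h$ for every objective.
2. If $0.3\le h<h_0$, adoption is strictly dominant whatever continuations are used. So both firms adopt in every equilibrium.
3. If $h\ge0.3$, each equilibrium of $\Gamma(0,h)$ with $\pi_2\ge2/81$ is an equilibrium outcome of the whole game. To support it, give any deviator the role that pays $2/81$.
4. If $h>h^*$, exactly one firm adopts in every equilibrium. Otherwise the firm earning $2/81$ would gain by switching.

Since $d\Delta_h/dh=-(18h-1)^{-2}$, both $w_E$ and $g$ strictly increase for $h\ge0.3$. On $[0.3,0.5]$ we have $w_C'=\frac12+\omega'(q_h)q_h/(3h)>0$, because $\omega'(q_h)>-1/2$ and $q_h<h$. On $[0.3,\bar h]$,

$$w_C-h/2>\omega(1/4)>0.025>w_E-h/2 .$$

Direct evaluation gives

$$w_C(h^*)<\tfrac4{81}+\tfrac{h_0}2<w_E(\bar h)<\tfrac4{81}+\tfrac{h^*}2<w_C(\bar h),\tag{A.9}$$

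the five values being approximately $0.1949$, $0.2035$, $0.2066$, $0.2149$ and $0.2182$.

**Proposition 2.** The best value of $W+\tau/4$ is $4/81+h/2$ on $[0,h^*]$, then $w_C(h)$ on $(h^*,\bar h]$, then $w_E(h)$. Each piece strictly increases. By (A.9), the endpoint $T$ fails to be a maximizer exactly when $T\in(h^*,h_1)\cup(\bar h,h_2)$. The maximizers on these intervals are $h^*$ and $\bar h$ respectively.

The best value of $T\xi_{\rm avg}$ on the same three pieces is $h$, $3h/4$ and $g(h)$. Since $3\bar h/4<h^*$, the endpoint fails exactly when $h^*<T<h_3$.

For the other objectives, $T\le h^*$ is optimal by fact 1. If $T>h^*$, joint adoption at $h^*$ is strictly better, by fact 4 and Lemma 4(c). ∎

**Proposition 6.** By Proposition 2, domination requires $T>h^*$, so assume this. By fact 2, any $h\in[0.3,h_0)$ guarantees joint adoption and the values (A.8). This is strictly better for adoption and for fairness. By Lemma 4(c), the gain in consumer surplus exceeds

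$$\frac3{20}-\frac2{81}-\frac1{16}+\frac T{12}>\frac\tau{24},$$

which is $t/24$ in the original units. The choice $h=0.3$ is $\xi=3/(5\tau)$.

For welfare and the average level, the guaranteed values approach $4/81+h_0/2$ and $h_0$ as $h\uparrow h_0$. By fact 1, no $h<h_0$ reaches these limits. No $h\in[h_0,T)$ dominates $T$ either: its type-E outcome is an equilibrium by fact 3, and it is worse than the type-E outcome at $T$.

So domination holds exactly when the best value at $T$ is below the relevant limit. By (A.9) and $3\bar h/4<h_0$, this means $T<h_4$ for welfare and $T<h_5$ for the average level. If $T<h_4$, one $h$ slightly below $h_0$ serves all five objectives. ∎

## A7. Proof of Proposition 3

If $\tau\le h^*$, Lemma 4(a) supports joint adoption at $\xi=1$. By Lemma 3, this attains the largest possible value of every MMDS objective.

Let $\tau>h^*$ and $\xi>0$, and put $s=\tau(1-\xi)$. Consider a subgame in which some firm abstains. Then $H>0.33$, which excludes type Q. An abstainer cannot lead in type C, since that would need $\tau<y<9/32$. So joint abstention yields the symmetric type-E outcome, with profits $\tau/2-1/144$. With one adopter the subgame is $\Gamma(s,\tau)$, whose equilibria are of type E, or of type C led by the adopter.

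**Step 1: type E.** Put $\lambda=6\Delta$ and $K=H-1/36$. Then $0<\lambda\le6H/(18H-1)<0.41$ and $\pi_{1,2}=(1\pm\lambda)^2K/4$. Since $H>7/36$, we have $3H-1/6>\frac52K$. Hence $\delta=\lambda(3H-1/6)>\lambda(2+\lambda)K$, and so

$$\pi_1<\frac{K+\delta}4=\frac\tau2-\frac1{144},\qquad \pi_2>\frac{K-\delta}4=\frac s2-\frac1{144}.$$

Also $\pi_2>0.59^2\cdot0.3/4>2/81$.

**Step 2: type C.** From $\tau=H-\rho y$ and $H<(2-\rho)y$ we get $\tau\le2H(1-\rho)/(2-\rho)$. By Lemma 2 and (A.1),

$$q^3\ge\frac{\tau\phi^2}{2(1-\rho)}\ge\frac{81\tau}{2048}\cdot\frac{(2-\rho)^2}{4(1-\rho)}\ge q_\tau^3 .$$

Hence $\pi_2\ge y/8\ge\frac49q_\tau^2>2/81$.

Next, $0.33<\tau<2(1-\rho)y<2(1-\rho)\phi(\rho)$. The last expression decreases in $\rho$ and is below $0.329$ at $\rho=0.35$. So $\rho<0.35$. The bracket below increases in $\rho$, and therefore

$$\frac s2-\pi_2=y\Big[\frac\rho2-\frac1{4(2-\rho)}\Big]<\frac9{32}\cdot0.0235<\frac1{144}.$$

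**Step 3: joint adoption is impossible.** In every equilibrium of $\Gamma(s,s)$, some firm earns at most $m=\max\{2/81,\ s/2-1/144\}$. In type Q the follower earns $2/81$. In type E, take a firm with $d_i\le1/2$. In type C, $\rho>1/2$, so the follower earns $s/(4\rho(2-\rho))<s/3$. This is at most $2/81$ if $s\le2/27$, and at most $s/2-1/144$ if $s\ge1/24$. By Steps 1 and 2, that firm earns more than $m$ by abstaining.

**Step 4: the full standard does at least as well.** Joint abstention is an equilibrium outcome at $\xi=1$. To support it, follow a deviation by the type-E equilibrium of Lemma 4 and apply Step 1. This matches every outcome without adopters, including the outcome under $\xi=0$.

Now suppose exactly one firm adopts under $\xi$. By Step 1 the outcome has type C, with $\pi_1\ge\tau/2-1/144$. Hold $b=\tau$ and the qualities $(q,0)$ fixed, and lower $a$ from $s$ to $0$. The market remains C, because $a+\tau/2<q<2\tau$. Along the way $dy/da=(y+q)/(4y-a)$, and

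$$\frac{dR_1}{da}=\frac{3-2\rho}{4(2-\rho)^2(4-\rho)}\Big[2(3-\rho)\Big(1+\frac qy\Big)-(5-2\rho)(4-\rho)\Big].$$

Since $q/y<2-\rho$, the bracket is below $\rho-2<0$. Lowering $a$ thus raises the adopter's revenue, so

$$3q_\tau^2=\max_{r\ge0}\Big\{\frac98\sqrt{\frac{\tau r}2}-r^2\Big\}\ge\pi_1\ge\frac\tau2-\frac1{144}.\tag{A.10}$$

This forces $\tau\le\bar h$. Otherwise A5 would give $3q_\tau^2<16\tau^2/(36\tau-1)<\tau/2-1/144$. The last inequality is $288\tau^2-108\tau+1>0$, which holds for $\tau\ge3/8$.

So $\Gamma(0,\tau)$ has its type-C equilibrium, and this is an equilibrium outcome at $\xi=1$. The adopter does not deviate, by (A.10). The abstainer earns more than $2/81$ and can be assigned $2/81$ if it adopts.

This outcome has the same number of adopters and the same fairness as the outcome under $\xi$. Its average XAI level is $3/4\ge\xi d_1$. Its welfare is $\omega(q_\tau)\ge\omega(q)\ge W$, by Step 2 and Lemma 3, because $\omega$ decreases beyond $27/172<q_\tau$. ∎

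## A8. Proof of Proposition 5

**(a)** Consumer surplus is $-2/81-\tau(1-\xi)/4$, which increases in $\xi$.

**(b)** The subgame is $\Gamma(s,s)$ with $s=\tau(1-\xi)$. We show that it has a type-E equilibrium exactly when $s\ge\sigma$.

The derivative $\psi'$ has the sign of $-36\rho^4+229\rho^3-392\rho^2+182\rho-16$. This quartic decreases on $[\frac12,\frac23]$, because its derivative is convex there and negative at both endpoints. Its root is $0.55495\ldots$, which gives $\sigma\approx0.04046$. In particular, $1/25<\sigma<43/810$.

If $s=1/36$, a firm with $d_i\ge1/2$ in a type-E profile earns at most $(5/8)^2/36<1/81$. Its rival's quality is at most $1/12$, so choosing $2/9$ moves it into Q and yields at least $1/81$. Thus no type-E equilibrium exists.

For other $s$, Lemma 2 leaves only $q_1=q_2=1/12$, with profits $s/2-1/144$. An upward deviation into C has lead $D=s(2-\rho)/(2\rho^2)$, where $\rho$ ranges over $(\frac12,\frac23)$. Its gain is

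$$\frac{s(3-2\rho)^2}{4\rho(2-\rho)}-\frac s2-\frac D6-D^2=\frac{D^2}s\big(\psi(\rho)-s\big).$$

All such deviations are unprofitable exactly when $s\ge\sigma$. For these $s$, the other deviations fail as well:

- Within E, profit is concave.
- An upward move into Q yields at most $\max_r\{\frac49(r-\frac1{12})-r^2\}=\frac1{81}<\frac s2-\frac1{144}$.
- If a downward move can leave E, the best such move is to $0$. The rival's lead is then $1/12<25s/12$, so the market is C with $\rho>5/9$. The deviator earns $s/(4\rho(2-\rho))<81s/260<s/2-1/144$.

By (3.1), this equilibrium has $CS=1/24-5s/4$. That exceeds the full-explanation value $-2/81$ exactly when $s<43/810$. By Lemma 3, no other type exceeds $-2/81$. So an improvement exists exactly when $s=\sigma$ is feasible, and $s=\sigma$ is then best.

**(c)** At $\xi=0$, the equilibrium just found has $CS>-2/81$. At $\xi=1$, by Lemmas 3 and 4(c), only joint abstention followed by type E could have $CS>-2/81$. Each firm would then earn $\tau/2-1/144<1/50$.

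A firm that adopts instead enters $\Gamma(0,\tau)$, which has no type-E equilibrium because $\tau<1/6$. It earns $3q^2$ as leader in type C, at least $2q/9$ as leader in type Q, and $(2q+\tau)^2/(36q)\ge q/9$ as follower in type Q. By Lemma 2, each of these is at least $5/216>1/50$. The deviation is profitable, so every equilibrium at $\xi=1$ has $CS\le-2/81$. ∎
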